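# Set packing, corner polyhedra and projective planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the edge formulation of the stable set problem, Campêlo and Cornuéjols proved that the corner polyhedra of all bases intersect in the Chvátal closure. We ask how strong corner polyhedra become when edges are replaced by larger cliques. Consider the constraints $Ax\le\mathbf 1$, $x\ge0$, where $A$ is a 0/1 matrix with at most $r$ ones per row. We show that all corner polyhedra together improve the linear programming bound by a factor of at most $2(r-1)$, whatever the dimension. The constant 2 is best possible as $r\to\infty$, even for a single nondegenerate optimal basis. With unit weights, a single corner polyhedron gains a factor of at most $r-1+1/r$, and equality characterizes disjoint unions of projective planes. In comparison, the split closure is known to gain a factor of at most 2.

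## 1 Introduction

Let $A$ be a 0/1 matrix with no zero column and at most $r$ ones per row, where $r\ge2$. Its columns are indexed by a set $V$ of $n$ vertices. We identify a row with its support $R\subseteq V$ and write $x(R)=\sum_{v\in R}x_v$. The integer points of

$$P=\{x\in\mathbb R^n_+ : Ax\le\mathbf 1\} \tag{1}$$

are the stable sets of the graph obtained by making every row a clique. The edge formulation is the case $r=2$.

Let $\mathcal B$ be the set of all bases of $[A\ \ I]$, feasible or not. For $B\in\mathcal B$, let $V_B$ and $V_N$ be the sets of basic and nonbasic vertices, and let $E_N$ be the set of rows with a nonbasic slack variable. In the space of the $x$ variables, Gomory's *corner polyhedron* [8] and the *corner closure* are

$$\operatorname{corner}(B)=\operatorname{conv}\{x\in\mathbb Z^n : x(R)\le1\ \ (R\in E_N),\ \ x_v\ge0\ \ (v\in V_N)\},$$

$$\operatorname{corner}(\mathcal B)=\bigcap_{B\in\mathcal B}\operatorname{corner}(B).$$

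Given weights $c\ge0$, we denote by $z_{LP}$ and $z_B$ the suprema of $cx$ over $P$ and over $\operatorname{corner}(B)$.

The corner closure is contained in the split closure [2]. For $r=2$, Campêlo and Cornuéjols [5] showed that both equal the Chvátal closure and are described by the odd cycle inequalities. In particular, they contain $\frac23P$, although the integrality gap is unbounded. The bounds given by individual bases of the edge formulation were analyzed by Cornuéjols, Michini and Nannicini [6].

For larger $r$, Bodur, Del Pia, Dey and Molinaro [4, Theorem 4] proved that the split closure of (1) contains $\frac12P$. They also proved that the closure under lattice-free polyhedra with at most $k$ facets contains $P/(\min\{k,n\}+1)$. Corner cuts may need lattice-free sets with arbitrarily many facets, so this gives them no bound independent of $n$.

It is thus natural to ask whether the weakness of corner polyhedra for $r=2$ is due only to the odd cycle structure, or whether row size alone limits their strength. We are not aware of earlier work on this question. We show that there is such a limit, and we determine it asymptotically.

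**Theorem 1.**

(a) *For every $r\ge2$ and every formulation (1), $\frac1{2(r-1)}P\subseteq\operatorname{corner}(\mathcal B)$.*

(b) *For every $\delta>0$ and all sufficiently large $r$, there are a formulation (1) and weights $c\ge0$ such that the linear program has a unique optimal basis $B$, this basis is nondegenerate, and $z_B\le\frac{1+\delta}{2r}\,z_{LP}$.*

For $c=\mathbf 1$ and a single basis, we prove that $z_{LP}/z_B\le r-1+1/r$, with projective planes as the extremal configurations. The same number bounds the integrality gap of matrices with at most $r$ ones per *column*, and Füredi, Kahn and Seymour [7] showed that in that setting it holds for arbitrary weights. One might therefore expect projective planes to be extremal for weighted corner relaxations too. By Theorem 1(b), they miss the worst case by a factor tending to 2.

Section 2 proves Theorem 1(a), and Section 3 treats unit weights. The basis of Theorem 1(b) is constructed in Section 4 and analyzed in Section 5. Section 6 compares the closures on complete graphs.

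## 2 The structure of the basis

For $r=2$, a basis decomposes into connected components with at most one cycle [5]. The following part of this description survives for every $r$.

**Lemma 1.** *For every $B\in\mathcal B$, there is a bijection $v\mapsto R_v$ from $V_B$ to $E_N$ such that $v\in R_v$.*

**Proof:** The submatrix of $A$ with rows $E_N$ and columns $V_B$ is square and nonsingular. Any nonzero term in the expansion of its determinant gives a bijection. □

We now apply randomized rounding with alteration, a standard method for packing problems [1, 3]. Here a violated row $R_v$ is repaired by lowering $x_v$, which is allowed to become negative.

**Lemma 2.** *Let $\mu=\frac1{2(r-1)}$. For every $B\in\mathcal B$ and $x\in P$, the point $\mu x$ belongs to $\operatorname{corner}(B)$.*

**Proof:** Put $p_v=\mu(x_v+1/r)$ for $v\in V_B$ and $p_v=\mu x_v$ for $v\in V_N$. Then $0\le p_v\le1$, and $p(R)\le2\mu$ for every row $R$. Let $Z_v$ be independent 0/1 random variables with means $p_v$. Define

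$$X_v=Z_v-(Z(R_v)-1)^+\quad(v\in V_B),\qquad X_v=Z_v\quad(v\in V_N).$$

Since $X\le Z$ and $v\in R_v$, we have $X(R_v)\le Z(R_v)-(Z(R_v)-1)^+\le1$. Also, $X$ is integral and is nonnegative on $V_N$. Hence $X$, and therefore $\mathbb EX$, lies in $\operatorname{corner}(B)$.

For every row $R$,

$$\mathbb E(Z(R)-1)^+\le\mathbb E\binom{Z(R)}2=\sum_{\{u,w\}\subseteq R}p_up_w\le\frac{r-1}{2r}\,p(R)^2\le\frac\mu r .$$

Thus $\mathbb EX\ge\mu x$, with equality on $V_N$. For $v\in V_B$, the vector $-e_v$ is a recession direction of $\operatorname{corner}(B)$. The result follows. □

This proves Theorem 1(a). For $r=2$, retaining the nonnegativity of the basic $x$ variables yields no new nontrivial cut [5]. For $r=3$, the negative coordinates used above are indispensable.

**Proposition 1.** *For $r=3$, the weighted integrality gap of (1) is unbounded even when $A$ is square, nonsingular and an optimal basis.*

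**Proof:** Start with a set $V_0$ of four vertices, and take its four triples as the rows of level 0. For $j<L$ and each pair $\{u,v\}\subseteq V_j$, create a vertex $w\in V_{j+1}$ and a row $\{u,v,w\}$ of level $j+1$. The matrix $A$ is block triangular and nonsingular.

Let $cx$ be the sum, over the levels, of the average of $x(R)$ over the rows of that level. Then $\frac13\mathbf 1$ is optimal with basis $A$, and $z_{LP}=L+1$.

For $j<L$, the set $V_j$ is a clique, so every integer point of $P$ has $x(V_j)\le1$. Level $j+1<L$ then contributes at most $3/|V_j|$, and levels 0 and $L$ contribute at most 1 each. The integer optimum is at most $2+3(\frac14+\frac16+\frac1{15}+\frac1{105}+\cdots)<4$. □

## 3 The cardinality objective

We regard a triangle as the projective plane of order 1.

**Theorem 2.** *Let $c=\mathbf 1$. Every $B\in\mathcal B$ satisfies $z_{LP}\le(r-1+1/r)\,z_B$. Equality holds if and only if $V_N=\emptyset$ and $E_N$ consists of the lines of projective planes of order $r-1$ whose point sets partition $V$.*

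**Proof:** Let $\Gamma$ be the graph on $V$ in which two vertices are adjacent if they share a row of $E_N$. Its stable sets lie in $\operatorname{corner}(B)$. Let $x$ be an optimal solution of the linear program, with value $z$. Since $\frac1r\mathbf 1\in P$, we have $z\ge n/r$. The Motzkin–Straus theorem [10] gives

$$z_B\ge\alpha(\Gamma)\ge z^2/F,\qquad\text{where } F=\sum_vx_v^2+2\sum_{uv\in E(\Gamma)}x_ux_v .$$

Use Lemma 1 for $v\in V_B$, and put $R_v=\{v\}$ for $v\in V_N$. Then $F\le\sum_vF_v$, where

$$F_v=x(R_v)^2-\sum_{u\in R_v\setminus\{v\}}x_u^2 .$$

Write $t=x_v$ and $s=x(R_v\setminus\{v\})\le1-t$. By the Cauchy–Schwarz inequality,

$$F_v\le t^2+2ts+\frac{r-2}{r-1}s^2\le\phi(t):=1-\frac{(1-t)^2}{r-1}.$$

The function $\phi$ is strictly concave and $\phi(0)\ge0$, so $\phi(t)/t$ is strictly decreasing. Consequently

$$F\le n\,\phi(z/n)\le z\,r\,\phi(1/r)=(r-1+1/r)\,z,$$

which proves the inequality.

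If equality holds, then $z=n/r$ and $x=\frac1r\mathbf 1$. Moreover, every $R_v$ has $r$ elements, so $V_N=\emptyset$, and no pair of vertices lies in two rows of $E_N$. Thus $\Gamma$ has average degree $r^2-r$ and stability number $n/(r^2-r+1)$. By the equality case of Turán's theorem [1], $\Gamma$ is a disjoint union of cliques of size $r^2-r+1$. The rows partition the pairs of each clique into $r$-cliques, so they form a projective plane of order $r-1$.

Conversely, suppose that the basis has this form. Then $z_{LP}=n/r$. Let $x$ be an integer point of $\operatorname{corner}(B)$, and let $\Pi$ be the point set of one of the planes. If $x_v\ge1$ for some $v\in\Pi$, adding the $r$ lines through $v$ gives $x(\Pi)+(r-1)x_v\le r$, so $x(\Pi)\le1$. Otherwise $x(\Pi)\le0$. Hence $z_B\le n/(r^2-r+1)$, and equality holds. □

For the Fano plane, Theorem 2 gives $z_{LP}=7/3$ and $z_B=1$, whereas the split closure has value at least $7/6$ by [4]. So the corner and split closures already differ for $r=3$.

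## 4 The extremal basis

The construction refines that of Proposition 1. Most rows have one new vertex, and they force the trade-off between gains and repairs seen in Lemma 2. A small proportion of the rows come from projective planes. These will prevent an integer point from escaping the trade-off by using large entries.

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ a positive integer, and define

$$M=\frac6\varepsilon,\qquad\rho=(2e(M+1))^{-3},\qquad C=\frac{16}{\rho^2},\qquad\beta=\left\lceil\frac{24e^C}{\varepsilon^4}\right\rceil,\qquad\theta=1-7\varepsilon .$$

From now on, $r$ is sufficiently large in terms of $\varepsilon$. The notation $o(1)$ refers to $r\to\infty$ and is uniform over the levels and integer points considered below.

By the prime number theorem, there are primes $q_1<q_2$ between $\sqrt{(1-\varepsilon)r}$ and $\sqrt r$. Let $Q=q_1q_2$, so that $(1-\varepsilon)r\le Q\le r$.

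Let $H_0=[1]$. For $t=1,2$, let $H_t$ be the incidence matrix of the projective plane over $\mathbb F_{q_t}$. Denote by $m_t$ the order of the matrix $H_t$ and by $k_t$ its common row and column sum. Thus $k_0=1$, while for $t=1,2$,

$$k_t=q_t+1,\qquad H_tH_t^{\top}=q_tI+J, \tag{2}$$

where $J$ is the all-ones matrix. All three matrices are nonsingular. Put $\gamma=k_2/Q=o(1)$.

We build levels $0,1,\dots,L$, with $L=Q^2$. The vertex set $V_0$ consists of $Q^4$ disjoint groups of $Q+1$ vertices. The rows of level 0 are the $Q$-subsets of these groups.

Suppose that $V_j$ has been defined. A *block of type* $t\in\{0,1,2\}$ is specified by a sequence $(S_1,\dots,S_{m_t})$ of subsets of $V_j$, each of size $Q-k_t$. It has $m_t$ new vertices and $m_t$ new rows. Its $i$-th row is the union of $S_i$ and the $i$-th row of $H_t$, the latter placed on the new vertices.

Level $j+1$ contains all possible blocks, and blocks of the same type are taken with the same multiplicity. We choose the three multiplicities so that $|V_{j+1}|\ge|V_j|$ and types 0, 1, 2 supply the fractions $1-2\varepsilon$, $\varepsilon$, $\varepsilon$ of the vertices. They then supply the same fractions of the rows.

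Let $G_j(x)$ be the average of $x(R)$ over the rows of level $j$. The objective is

$$cx=\sum_{j=0}^LG_j(x).$$

**Lemma 3.** *The resulting matrix $A$ is square and has exactly $Q$ ones per row. The basis $B=A$ is the unique optimal basis, it is nondegenerate, and $z_{LP}=L+1$.*

**Proof:** The matrix is block triangular, with nonsingular diagonal blocks $J-I$ and $H_t$. The positive vector $\frac1Q\mathbf 1$ satisfies every row with equality. Since $c$ is a combination of all the rows with positive coefficients, this vector is the unique optimum. □

## 5 The corner polyhedron

Fix $x\in\mathbb Z^n$ with $Ax\le\mathbf 1$, and write $G_j=G_j(x)$. We bound $cx$ using only the residues of $x$ modulo $Q$. For $y\in\mathbb Z_Q$, let $\langle y\rangle$ be its representative in $\{2-Q,\dots,0,1\}$. Every row satisfies $x(R)\le\langle x(R)\rangle$.

Let $u_j$ be a most frequent residue of $x$ on $V_j$, and put $\hat x_v=x_v-u_j\in\mathbb Z_Q$ for $v\in V_j$. Define:

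- $a_j/Q$ as the fraction of $V_j$ with $\hat x_v=1$;
- $b_j/Q$ as the fraction of $V_j$ with $\hat x_v\notin\{0,1\}$;
- $\tau_j=a_j+b_j$.

Consider a row $R$ of type $t$ and level $j+1$. Let $W$ and $Y$ be the sums of $\hat x$ over $R\cap V_{j+1}$ and $R\cap V_j$, and let $\Delta=u_{j+1}-u_j$. Since $|R|=Q$,

$$x(R)\le\langle k_t\Delta+W+Y\rangle . \tag{3}$$

We shall use three elementary facts.

(F1) The fraction of the rows of level $j+1$ with $W\ne0$ is at most $\gamma\tau_{j+1}$. Indeed, each vertex of $V_{j+1}$ lies in at most $k_2$ of these rows.

(F2) For a uniformly random row of type $t$, the set $R\cap V_j$ is a uniformly random $(Q-k_t)$-subset. Up to total variation distance $Q^2/|V_j|\le Q^{-3}$, the variable $Y$ is therefore a sum of $Q-k_t$ independent terms, each distributed as $\hat x_v$ for uniform $v\in V_j$.

(F3) If $\tau_j\le C$, the numbers of terms of $Y$ in up to three disjoint sets of nonzero residues are, up to $o(1)$ in total variation, independent Poisson variables. The mean for a set is $Q$ times its probability. This is the Poisson approximation, as $k_t=o(Q)$.

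The next estimate is a standard application of the Fourier method of Halász [9].

**Lemma 4.** *Let $q$ be prime, and let $U_1,\dots,U_d$, $d\ge2$, be independent and identically distributed in $\mathbb Z_q$. If $\nu=\Pr(U_1\ne U_2)>0$, then their sum takes each value with probability at most $1/q+(d\nu)^{-1/2}$.*

**Proof:** Let $\psi(\ell)=\mathbb E\,e^{2\pi i\ell U_1/q}$, and let $D$ be $U_1-U_2$ conditioned on being nonzero. Then $|\psi(\ell)|^2=1-\nu\,\mathbb E(1-\cos(2\pi\ell D/q))$. By Jensen's inequality,

$$|\psi(\ell)|^d\le\mathbb E\exp\left(-\tfrac{d\nu}2\bigl(1-\cos(2\pi\ell D/q)\bigr)\right).$$

Multiplication by $D$ permutes $\mathbb Z_q$, and $1-\cos2\pi y\ge8y^2$ for $|y|\le\frac12$. By Fourier inversion, each probability is at most

$$\frac1q\sum_{\ell\in\mathbb Z_q}|\psi(\ell)|^d\le\frac1q\sum_{\ell\in\mathbb Z}e^{-4d\nu\ell^2/q^2}\le\frac1q+\sqrt{\frac\pi{4d\nu}} .\qquad\square$$

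We first show that a level whose residues are far from constant forces large slacks in the next level.

**Lemma 5.** *If $j<L$ and $\tau_j>C$, then $G_{j+1}\le-2$.*

**Proof:** Since $u_j$ is most frequent, two independent uniform vertices of $V_j$ have different residues modulo $Q$ with probability at least $\tau_j/Q$. Hence, for some $t\in\{1,2\}$, their residues modulo $q=q_t$ differ with probability greater than $C/(2Q)$. Write $m=m_t$.

Choose a block of type $t$ and level $j+1$ uniformly at random. The numbers $y_i=x(S_i)$, $i=1,\dots,m$, are independent. Apply (F2) and Lemma 4 with $d=Q-k_t\ge Q/2$. Each $y_i$ then takes any given value modulo $q$ with probability at most $2/\sqrt C+o(1)\le\rho$.

The slack vector of the block is $s=\mathbf 1-H_tw-y\in\mathbb Z_+^m$, where $w$ is the restriction of $x$ to its new vertices. Thus $y$ lies, modulo $q$, in the translate by $\mathbf 1-s$ of the column space of $H_t$.

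By (2), $H_tH_t^\top$ has rank 1 over $\mathbb F_q$. Sylvester's rank inequality shows that the column space has dimension at most $(m+1)/2$. In any fixed translate, some set of at most $(m+1)/2$ coordinates determines all the others. Therefore $y$ lies in that translate with probability at most $\rho^{(m-1)/2}\le\rho^{m/3}$.

There are $\binom{Mm+m}m\le(e(M+1))^m$ vectors in $\mathbb Z_+^m$ with sum at most $Mm$. So the block has total slack at most $Mm$ with probability at most $2^{-m}\le\frac12$. It follows that the rows of type $t$ have average slack at least $M/2$. All other slacks are nonnegative, so $G_{j+1}\le1-\varepsilon M/2=-2$. □

To combine the levels, we introduce the potential

$$\Phi_j=\begin{cases}2,&\text{if }\tau_j>C,\\ \gamma\tau_j+\theta\min\{b_j,\varepsilon\},&\text{if }\tau_j\le C.\end{cases}$$

In the second case, $0\le\Phi_j\le1$.

**Lemma 6.** *For $0\le j<L$,*

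$$G_{j+1}\le\Phi_{j+1}-\Phi_j+\frac{1+17\varepsilon}{2Q}.$$

**Proof:** If $\tau_j>C$, the claim follows from Lemma 5. If $\tau_j\le C<\tau_{j+1}$, it follows from $G_{j+1}\le1$. Assume now that $\tau_j,\tau_{j+1}\le C$, and abbreviate $a_j,b_j,\tau_j$ to $a,b,\tau$. By (F1), $W=0$ for all but an $o(1)$ fraction of the rows of each type. In the first two cases below we prove $G_{j+1}\le-\Phi_j$, which suffices.

*Case 1: $\Delta\ne0$.* We claim that $\langle k_t\Delta\rangle\le-\beta$ for $t=0$ or $t=1$. If this fails for $t=0$, then $\langle\Delta\rangle=1$, or $\langle\Delta\rangle=-s$ with $1\le s<\beta$. Accordingly, $\langle k_1\Delta\rangle$ equals $k_1-Q$ or $-sk_1$. Both are at most $-\beta$ for large $r$.

By (F3), a fraction at least $e^{-C}-o(1)$ of the rows of this type have $W=Y=0$. Thus (3) gives

$$G_{j+1}\le1-\varepsilon\beta(e^{-C}-o(1))\le-1\le-\Phi_j .$$

*Case 2: $\Delta=0$ and $\tau>\varepsilon/3$.* Let $f(y)=\max\{\langle y\rangle,-\beta\}$. By (3), every row satisfies $x(R)\le f(Y)+(\beta+1)1_{W\ne0}$. So it is enough to bound $\mathbb Ef(Y)$ for each type, with an error of $o(1)$.

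Call a residue $y$ *exceptional* if $y=1$ or $\langle y\rangle<-\beta$. Let $\xi/Q$ be the fraction of $V_j$ on which $\hat x$ is exceptional.

Suppose that $\xi>\varepsilon^2$. Then one of the two kinds of exceptional residues has probability at least $\varepsilon^2/(2Q)$. Consider the event that $Y$ has exactly two nonzero terms, both equal to 1, or exactly one nonzero term, of the second kind. By (F3), it has probability at least $e^{-C}\varepsilon^4/8-o(1)$. On this event $f(Y)=-\beta$, because $\langle2\rangle=2-Q$. Hence $\mathbb Ef(Y)\le-2+o(1)$, and $G_{j+1}\le-1\le-\Phi_j$.

Suppose instead that $\xi\le\varepsilon^2$. Outside an event of probability $\varepsilon^2+o(1)$, all nonzero terms of $Y$ belong to $\{-1,\dots,-\beta\}$, and there are at most $(Q-2)/\beta$ of them. In that situation $f(Y)\le-1$ if some term is nonzero, and $f(Y)=0$ otherwise. Put $\sigma=\min\{\tau,\varepsilon\}>\varepsilon/3$. Then

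$$\begin{aligned}\mathbb Ef(Y)&\le-(1-e^{-\tau})+2\varepsilon^2+o(1)\\&\le-(1-\varepsilon/2)\sigma+6\varepsilon\sigma+o(1)\\&\le-\theta\sigma-\varepsilon^2/6+o(1).\end{aligned}$$

Since $\Phi_j\le\theta\sigma+o(1)$, we again obtain $G_{j+1}\le-\Phi_j$.

*Case 3: $\Delta=0$ and $\tau\le\varepsilon/3$.* For every row,

$$x(R)\le1_{W\ne0}+1_{Y\ne0}, \tag{4}$$

and $\Pr(Y\ne0)\le\tau$ for each type. If $b_{j+1}\ge\varepsilon$, then (4) and (F1) give

$$G_{j+1}+\Phi_j\le\gamma\tau_{j+1}+(1+\gamma+\theta)\varepsilon/3\le\gamma\tau_{j+1}+\theta\varepsilon=\Phi_{j+1}.$$

So assume that $b_{j+1}<\varepsilon$, and let $g(y)=\max\{\langle y\rangle,-\theta Q\}$. For a row of type 0,

$$x(R)\le g(Y)+1_{W\ne0}+\theta Q\,1_{W\notin\{0,1\}} . \tag{5}$$

For $W=0$ this is (3). For $W=1$ it follows from $\langle Y+1\rangle\le\langle Y\rangle+1$. For any other $W$, the right-hand side is at least 1.

In a row of type 0, $W$ is the value of $\hat x$ at its own new vertex. Averaging (5) over type 0 and (4) over the other types, we get

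$$G_{j+1}\le\Phi_{j+1}+(1-2\varepsilon)\,\mathbb Eg(Y)+2\varepsilon\tau, \tag{6}$$

where the expectation refers to type 0.

By (F2), we may treat $Y$ as a sum of $Q-1$ independent terms, at a cost of at most $2Q^{-2}$ in $\mathbb Eg(Y)$. If all terms vanish, then $g(Y)=0$. The other possibilities are as follows, where the lower bounds use $\tau\le\varepsilon/3$.

| Nonzero terms of $Y$ | Probability | $g(Y)$ |
|---|---|---|
| exactly one, equal to 1 | at most $a$ | $1$ |
| exactly one, different from 1 | at least $(1-\varepsilon)b$ | at most $-1$ |
| exactly two, both equal to 1 | at least $(1-\varepsilon)a^2/2$ | $-\theta Q$ |
| two or more, in any other way | at most $\tau^2/2\le\varepsilon\tau$ | at most $1$ |

Therefore

$$\mathbb Eg(Y)\le(1+\varepsilon)a-(1-2\varepsilon)b-(1-\varepsilon)\theta Qa^2/2+2Q^{-2}.$$

Substitute this into (6) and add $\Phi_j=\gamma(a+b)+\theta b$. As $\gamma\le\varepsilon$, the resulting coefficient of $b$ satisfies

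$$-(1-2\varepsilon)^2+2\varepsilon+\gamma+\theta\le0 .$$

We conclude that

$$\begin{aligned}G_{j+1}-\Phi_{j+1}+\Phi_j&\le(1+2\varepsilon)a-(1-10\varepsilon)\frac{Qa^2}2+2Q^{-2}\\&\le\frac{(1+2\varepsilon)^2}{2(1-10\varepsilon)Q}+2Q^{-2}\le\frac{1+17\varepsilon}{2Q}.\qquad\square\end{aligned}$$

Together with Lemma 3, the following statement gives Theorem 1(b).

**Theorem 3.** *For fixed $\varepsilon$ as above and sufficiently large $r$, the basis of Section 4 satisfies $z_B\le\frac{1+20\varepsilon}{2r}\,z_{LP}$.*

**Proof:** Sum Lemma 6 over $j$. Since $G_0\le1$ and $0\le\Phi_j\le2$, every integer point of $\operatorname{corner}(B)$ satisfies $cx\le3+L(1+17\varepsilon)/(2Q)$. With $L=Q^2$ and $z_{LP}=L+1$, this yields

$$\frac{z_B}{z_{LP}}\le\frac3{Q^2}+\frac{1+17\varepsilon}{2Q}\le\frac{1+18\varepsilon}{2Q}\le\frac{1+20\varepsilon}{2r}.\qquad\square$$

## 6 The corner closure

Consider the formulation of the complete graph $K_n$, $n\ge r$, by all its cliques of size $r$, with $c=\mathbf 1$. Here $z_{LP}=n/r$. For $r=2$ and $n$ divisible by 3, the split closure, the best single corner polyhedron and the corner closure all have value $n/3$. For large $r$ and $n$, the corner closure is stronger than both of the others.

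**Corollary 1.** *For this formulation, the split closure has value at least $n/(2r)$, and every corner polyhedron has value at least $n/(r^2-r+1)$. For every $\delta>0$, all sufficiently large $r$ and all $n\ge n_0(r,\delta)$,*

$$\frac n{2r(r-1)}\le\max\{\mathbf 1x : x\in\operatorname{corner}(\mathcal B)\}\le\frac{(1+\delta)\,n}{2r^2}.$$

**Proof:** The three lower bounds follow from [4], Theorem 2 and Theorem 1(a).

For the upper bound, place the construction of Section 4 on a subset of the vertices of $K_n$. Extend all its rows by the same $r-Q$ further vertices. Declare the vertices of the construction basic, and all other vertices and the slacks of these rows nonbasic. This defines a basis of the formulation.

The added vertices are nonnegative in its corner polyhedron. Hence $c'x\le z'_B$ is valid there, where $c'$, $z'_B$ and $z'_{LP}$ are the weights and values in Theorem 3, with $c'$ extended by zeros.

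The corner closure is convex and invariant under permutations of the vertices. So $\mathbf 1x$ is maximized over it at a point $\omega\mathbf 1$. Since $c'\mathbf 1=Qz'_{LP}$, we obtain

$$\omega\le\frac{z'_B}{Qz'_{LP}}\le\frac{1+20\varepsilon}{2(1-\varepsilon)r^2}.$$

Choosing $\varepsilon$ small enough completes the proof. □

Theorem 1 determines the worst-case factor only asymptotically, and we do not know its exact value for any fixed $r\ge3$. For $r=3$, it lies between $7/3$ and $4$.
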